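# Exact Exponents for Itemset Frequency Estimation from a Fixed-Rate Sample of a Multi-Transaction Stream

Claude

*Autonomous unpublished manuscript*

In a multi-transaction stream, the items of one key are spread over several transactions, and the frequency of an itemset is the number of keys that collect all of it. Synopses for such streams sample keys. We ask what can be recovered when transactions have been sampled instead, each independently with a fixed probability $p\in(0,1)$. Let $N^*$ be the number of keys from which on the frequency of an $l$-itemset can be estimated, to within a fraction $\delta$ of the keys, on every stream with at most $s$ items per transaction. For large $l$ and $e^{-l}\le\delta\le 1/10$, and with $\Lambda=\ln(1/\delta)$, we prove that $\ln N^*$ equals

$$\sqrt{l\Lambda}\,\min\big(1,\,s\sqrt{\Lambda/l}\big)^{\gamma}$$

up to factors polylogarithmic in $l$. Here $\gamma=p/(4-5p)$ for $p\le1/2$, and $\gamma=1/3$ for $p\ge 1/2$. For fixed $s$ and $\delta$, the longest itemsets that can be handled with $N$ keys therefore have length $(\ln N)^{a+o(1)}$, where $a$ rises continuously from 2 to 3 as $p$ goes from 0 to $1/2$ and then stays at 3. We apply the result to $\epsilon$-close frequent itemset mining. The bounds concern information, not running time.

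CCS Concepts: • **Information systems → Data stream mining**;

Additional Key Words and Phrases: multi-transaction stream, transaction sampling, sample complexity, population recovery

## 1 INTRODUCTION

Many logs record the behavior of one user in many separate transactions. Wang, Cong, Zhang, Hai, and Ye [18] call them multi-transaction streams and give three kinds of example. (1) In check-in data, each transaction holds one item, and items recur. (2) In e-business data, transactions hold several items and overlap freely. (3) In multi-part uploads, a record is cut into pieces. In each case an itemset is counted once for every key whose transactions together contain it.

Wang et al. argue that reservoir sampling cannot maintain a uniform sample of the keys of such a stream in small memory. They hash the keys and keep a $k$-Minimum Value (KMV) synopsis instead. This requires access to the whole stream. An analyst who receives a sampled feed or a lossy log has no such access, and sees only a random part of what each user did.

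This raises a question that their argument leaves open: *does a uniform sample of transactions determine user-level itemset frequencies at all, and up to what itemset length?* A key that receives $l$ items one at a time appears complete with probability $p^l$. This suggests that $N$ keys allow length $O(\log N)$. The true limit is larger, and its exponent depends on the sampling rate. We prove the following for independent sampling at any fixed rate, with additive error and worst-case streams.

(1) We determine the logarithm of the required number of keys, up to factors polylogarithmic in $l$. The result holds jointly in the itemset length $l$ (large), the transaction size $s$, and the error $e^{-l}\le\delta\le1/10$ (Theorem 1). For fixed $s$ and $\delta$, the longest feasible length is

$$(\ln N)^{\frac{4-5p}{2-3p}+o(1)}\quad (p\le 1/2),\qquad\qquad (\ln N)^{3+o(1)}\quad(p\ge1/2).$$

For instance, the exponent is $11/5$ at $p=1/4$ and $5/2$ at $p=2/5$. If transaction size is unrestricted, it is 2 for every $p<1$.

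(2) We show that repeated items cause the dependence on $p$. If no key receives an item twice, every fixed rate has the exponents of $p=1/2$ (Theorem 2).

(3) We obtain the same exponents for $\epsilon$-close frequent itemset mining (FIM) with fixed support $\theta\le1/3$ and fixed $\epsilon\le1/4$. The largest number of items held by one key takes the place of $l$ (Corollary 2).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 proves the lower bound, constructs the estimator, and treats FIM. Section 5 concludes. Two one-dimensional lemmas are proved in the appendices.

## 2 RELATED WORK

**Sampling for itemsets.** When each key has one transaction, sampling is well understood [6] and gives nearly optimal sketches in many regimes [10]. KMV synopses [2, 18] carry this over to multi-transaction streams by keeping all transactions of the selected keys. None of these works treats keys that are only partly observed.

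**Estimating the unseen.** For one item, our problem is a form of counting distinct elements from a sample [12, 17]. At a fixed rate, Polyanskiy and Wu [14] find the optimal error up to logarithms, with a change of behavior at $p=1/2$. Raghunathan, Valiant, and Zou [15] estimate the number of new elements in a *union* of populations, with accuracy independent of how many populations there are. An itemset frequency is an *intersection*, and here the number of sets determines the difficulty.

**Population recovery.** The closest results concern estimating the probability of one string in $\{0,1\}^l$ from corrupted samples. Polyanskiy, Suresh, and Wu [13], improving on Moitra and Saks [11], show that about $\delta^{-2\max(1,(1-p)/p)}$ samples are necessary and sufficient when each bit escapes erasure with probability $p$. Under bit flips the answer is $\exp(\Theta(l^{1/3}\ln^{2/3}(1/\delta)))$, unless $\delta$ is exponentially small [7, 13].

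For $s=1$ and $\gamma=1/3$, our bounds have this last order, and we claim no new exponent there. To our knowledge, the rate-dependent exponent of $l$ and the dependence on $s$ are new. Our channel differs from those above in two ways: an item has an unknown multiplicity, and items in one transaction vanish together. The one-dimensional trade-off in Lemmas 2 and 4 comes from [13], and Appendix A uses a variant of its test function. We prove both lemmas in the forms we need.

**Approximate degree.** We use the approximate degree of NOR [4, 8], and the view of a dual polynomial as a pair of indistinguishable distributions [3]. Our estimator first makes a cheap coarse test. It then expands a polynomial into conjunctions and estimates each very accurately. This outline follows the polynomials for surjectivity of Sherstov [16] and of Bun, Kothari, and Thaler [5].

## 3 PROBLEM DEFINITION AND PRELIMINARIES

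Throughout, $p\in(0,1)$ is fixed. All constants, including those hidden in $O$, $\Omega$, and $\Theta$, may depend on $p$. Table 1 collects the notation.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $X$, $l$, $L$ | the itemset, its length, and $\ln l$ |
| $N$, $s$ | number of keys; bound on items per transaction |
| $\delta$, $\Lambda$ | error as a fraction of $N$, and $\ln(1/\delta)$ |
| $\kappa$, $\gamma$ | $\max(0,1/p-2)$, and $1/(3+4\kappa)$ |
| $\sigma$, $\Psi$ | $\min(1,s\sqrt{\Lambda/l})$, and $\sqrt{l\Lambda}\,\sigma^\gamma$ |

Since $\gamma\le1/3$, for $\Lambda\le l$ we have

$$\Psi\ge l^{1/3}\Lambda^{2/3}\ge\Lambda. \tag{1}$$

### 3.1 Problem Definition

A stream is a finite sequence of transactions $\langle tid,Y\rangle$, where $tid$ is a key and $Y$ is a set of at most $s$ items. A key may have any number of transactions. The frequency $freq(X)$ counts the keys whose sets $Y$ together contain $X$.

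A *$p$-sample* keeps each transaction independently with probability $p$. An estimator sees the kept transactions with their keys, but not their positions in the stream. It knows $X,N,p,s$, and $\delta$.

**Definition 1.** An estimator is *accurate for $N$ keys* if, on every stream with $N$ keys, it is within $\delta N$ of $freq(X)$ with probability at least $9/10$. We write $N^*$ for the least $N_0$ such that an accurate estimator exists for every $N\ge N_0$.

**Example 1.** Let $X=\{a,b\}$. A key with the single transaction $\{a,b\}$ appears complete with probability $p$. A key with the two transactions $\{a\}$ and $\{b\}$ does so with probability $p^2$. Hence no rescaling of the sample frequency works for both.

### 3.2 Preliminaries

The *history* $H$ of a key is the multiset of the nonempty sets $Y\cap X$ over its transactions. We write $H'$ for its $p$-sample. An item of $X$ is *missing* if it lies in no member of $H$, and $Z=Z(H)$ is the number of missing items. Thus $freq(X)$ counts the keys with $Z=0$. For $S\subseteq X$, let $t(S)$ and $b(S)$ be the numbers of members of $H$ and of $H'$ that meet $S$.

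For a complex measure on a countable set, $\|\cdot\|$ is the sum of the absolute values of its masses. Sampling acts linearly on measures, and we denote this map by $T$. On counts, $T$ sends the point mass at $t$ to $\mathrm{Bin}(t,p)$.

Let $\deg_\delta(R)$ be the least degree of a real polynomial $Q$ with $|Q(z)-\mathbf 1[z=0]|\le\delta$ for $z=0,\dots,R$.

**Fact 1** ([4, 8]). *For $R\ge1$ and $0<\delta\le1/3$, $\deg_\delta(R)=\Theta(\min(R,\sqrt{R\ln(1/\delta)}))$.*

By linear programming duality, there is $\pi:\{0,\dots,R\}\to\mathbb R$ with

$$\sum_z|\pi(z)|=1,\qquad \pi(0)>\delta,\qquad \sum_z\pi(z)z^k=0\quad(0\le k<\deg_\delta(R)). \tag{2}$$

## 4 TRANSACTION SAMPLING BASED ITEMSET FREQUENCY ESTIMATION

**Theorem 1.** *For every $p\in(0,1)$ there are $c,C,l_0>0$ such that, for all $l\ge l_0$, $s\ge1$, and $e^{-l}\le\delta\le1/10$,*

$$c\,\Psi/\ln l\ \le\ \ln N^*\ \le\ C\,\Psi\ln^3 l.$$

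Section 4.1 proves the lower bound and Section 4.2 the upper bound. In both, $l$ is assumed large.

### 4.1 Limits of Every Estimator

#### 4.1.1 Reduction to Testing

We begin with Le Cam's two-point argument.

**Lemma 1.** *Let $\phi$ be a real signed measure on histories with $\|\phi\|\le1$, $\phi(Z=0)\ge3\delta$, and $\|T\phi\|\le\tau\le1/2$. Then there are distributions $P_\pm$ on histories with $P_+(Z=0)-P_-(Z=0)\ge4\delta$ whose samples are at total variation distance at most $\tau/\delta$. No estimator is accurate for $N$ keys if $3/\delta^2\le N\le\delta/(2\tau)$.*

*Proof.* The total mass of $\phi$ equals that of $T\phi$, so its absolute value is at most $\tau$. Subtract this mass at the empty history. The result $\phi'$ has total mass zero, $3\delta\le\|\phi'\|\le3/2$, and $\|T\phi'\|\le2\tau$. Its normalized positive and negative parts $P_\pm=2\phi'_\pm/\|\phi'\|$ have the stated properties.

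Draw $N$ histories independently, all from $P_+$ or all from $P_-$. Give each key one more transaction, consisting of a dummy item outside $X$. Sort the stream by key and then by content, so that its order carries no information.

By Chebyshev's inequality, $freq(X)$ is at distance less than $\delta N$ from its mean with probability at least $11/12$. An accurate estimator would therefore identify the sign with probability at least $4/5$ in each case. This needs total variation distance at least $3/5$, whereas the distance is at most $N\tau/\delta\le1/2$. □

The next lemma moves probability $\alpha$ to the count zero while barely changing the sampled count. It is proved in Appendix A.

**Lemma 2.** *For $0<\alpha\le1/50$ there are a distribution $\nu$ on $\{1,2,\dots\}$ and a real signed measure $\psi$ on $\{0,1,\dots\}$ with the following properties. The measure $\nu+x\psi$ is a probability distribution for $0\le x\le1$, $\psi(0)=\alpha$, $T\nu(0)=\Omega(1)$, and*

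$$\chi^2:=\sum_b\frac{T\psi(b)^2}{T\nu(b)}=O\big((\alpha\ln(1/\alpha))^{2+2\kappa}\big).$$

#### 4.1.2 Hard Histories

We build histories with exactly $z$ missing items whose sampled law is nearly a low-degree polynomial in $z$. Blocks of $s$ items, with multiplicities from Lemma 2, change $Z$ in steps of $s$. Further transactions of random sizes then adjust $Z$ to the exact value.

**Lemma 3.** *There are $\alpha_0,c_0>0$ such that the following holds. Let $0<\alpha\le\alpha_0$, $n=\lfloor l/(2s)\rfloor$, $R=\lfloor\alpha ns\rfloor\ge1$, and $d=\deg_{3\delta}(R)$. There is a real signed measure $\phi$ on histories with $\|\phi\|\le1$, $\phi(Z=0)\ge3\delta$, and*

$$\|T\phi\|\le(l+1)\max\big(e^{-2c_0n},\ 2^{1-d}e^{4n\chi^2}\big).$$

*Proof.* (i) *Plans.* A plan consists of integers $t_1,\dots,t_n\ge0$ and $v_1,\dots,v_{2n}\in\{0,\dots,s\}$. If $J$ of the $t_i$ are zero, its *deficit* is $sJ-\sum_j(v_j-s/2)$.

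Fix $X_0\subseteq X$ of size $2ns$. A plan of nonnegative deficit is realized as follows. Choose uniformly at random pairwise disjoint subsets of $X_0$: one of size $s$ for each $t_i>0$, and one of size $v_j$ for each $v_j>0$. Put each set of the first kind into the history $t_i$ times, and each set of the second kind once. Add each item of $X\setminus X_0$ as a singleton. Then $Z$ equals the deficit.

The *view* of a plan replaces $t_i$ by a $\mathrm{Bin}(t_i,p)$ count, and replaces $v_j$ by a blank with probability $1-p$, all independently. We denote this map by $T$ too. A subfamily of a uniformly random disjoint family is again uniformly random. Hence the law of the sampled history, given the plan and the view, depends only on the view. If $\phi$ realizes a signed measure $\mu$ on plans, it follows that $\|T\phi\|\le\|T\mu\|$.

(ii) *The measure.* Let $\mathcal U$ be uniform on $\{0,\dots,s\}$, and let $M$ be the probability that $\sum_j(v_j-s/2)=0$ under $\mathcal U^{\otimes2n}$. This sum consists of two independent halves with the same symmetric law. By Cauchy–Schwarz, zero is its most likely value. In particular, $M\ge1/(l+1)$.

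For $0\le z\le R$, put $x_z=z/(\alpha ns)\in[0,1]$. Let $\mu_z$ be the restriction of

$$M^{-1}(\nu+x_z\psi)^{\otimes n}\otimes\mathcal U^{\otimes 2n}$$

to plans of deficit $z$. Conditioning on the $t_i$ shows that $\|\mu_z\|\le1$. Also $\|\mu_0\|=1$, because $\nu(0)=0$. Take $\pi$ from (2) with error $3\delta$, and let $\phi$ realize $\mu=\sum_z\pi(z)\mu_z$. Then $\|\phi\|\le1$ and $\phi(Z=0)=\pi(0)>3\delta$.

(iii) *Fourier inversion.* Writing the deficit constraint as an integral gives

$$\mu_z=\frac1{2\pi M}\int_{-\pi}^{\pi}f_\omega(x_z)^{\otimes n}\otimes u_\omega^{\otimes2n}\,d\omega, \tag{3}$$

where, with $\mathbf 1_0$ the point mass at zero,

$$f_\omega(x)=e^{-i\omega s\alpha x}\big(\nu+x\psi+x\alpha(e^{i\omega s}-1)\mathbf 1_0\big),\qquad u_\omega(v)=\frac{e^{-i\omega(v-s/2)}}{s+1}.$$

The elementary bound on the Dirichlet kernel gives a constant $c_0>0$ with

$$\|Tu_\omega\|=p+(1-p)\left|\frac{\sin((s+1)\omega/2)}{(s+1)\sin(\omega/2)}\right|\le e^{-c_0\min(1,\omega^2s^2)}. \tag{4}$$

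Let $I_\omega(x)=(Tf_\omega(x))^{\otimes n}\otimes(Tu_\omega)^{\otimes2n}$. By (3), it suffices to bound $\|\sum_z\pi(z)I_\omega(x_z)\|$ for each $\omega$.

(iv) *High frequencies.* Suppose $|\omega|s\ge1$. The measure $f_\omega(x_z)$ is a probability distribution multiplied by phases, so it has norm 1. By (4), the bound is $e^{-2c_0n}$.

(v) *Low frequencies.* Suppose $|\omega|s<1$, and let $x$ be complex with $|x|\le2$. Put $\zeta=x\alpha(e^{i\omega s}-1)$. Since $T\psi$ has total mass zero, Cauchy–Schwarz with weights $T\nu$ gives

$$\|T\nu+xT\psi+\zeta\mathbf 1_0\|^2\le1+2\,\mathrm{Re}\,\zeta+8\chi^2+O(\alpha^2\omega^2s^2).$$

Moreover, $|\zeta-i\omega s\alpha x|\le\alpha\omega^2s^2$. The exponential factor in $f_\omega$ thus cancels the first-order term, and

$$\|Tf_\omega(x)\|\le\exp\big(4\chi^2+O(\alpha\omega^2s^2)\big).$$

For small $\alpha_0$, the last term is absorbed by (4). Hence $\|I_\omega(x)\|\le e^{4n\chi^2}$ for $|x|\le2$.

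The function $I_\omega$ is entire, so by Cauchy's estimate its $k$th Taylor coefficient has norm at most $2^{-k}e^{4n\chi^2}$. The sum $\sum_z\pi(z)x_z^k$ vanishes for $k<d$, and has absolute value at most 1 for all $k$. Summing over $k\ge d$ gives $2^{1-d}e^{4n\chi^2}$. □

#### 4.1.3 Proof of the Lower Bound

If $s>\sqrt{l/\Lambda}$, replace $s$ by $\lfloor\sqrt{l/\Lambda}\rfloor$. This restricts the streams and changes $\Psi$ by a factor of at most 2. We may thus assume $\sigma=s\sqrt{\Lambda/l}$.

Apply Lemma 3 with $\alpha=\sigma^{2\gamma}/L^2$. Then

$$n=\Theta(\sqrt{l\Lambda}/\sigma)=\Omega(\Psi),\qquad \ln(1/\alpha)=O(L),\qquad R=\Theta\big(\Psi^2/(\Lambda L^2)\big).$$

Because $2\gamma(2+2\kappa)-1=\gamma$, Lemma 2 gives $n\chi^2=O(\Psi/L^2)$. If $\Psi/L\ge\Lambda$, Fact 1 gives $d=\Theta(\Psi/L)$. Using (1) to absorb the factor $l+1$, we obtain in that case

$$\|T\phi\|\le\exp(-c_1\Psi/L) \tag{5}$$

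for a constant $0<c_1\le1$.

If $c_1\Psi/L\ge8\Lambda$, Lemma 1 rules out an accurate estimator for every $N$ in the nonempty range

$$3/\delta^2\le N\le\lceil\exp(c_1\Psi/(2L))\rceil, \tag{6}$$

and the bound follows.

Otherwise $\Lambda>c_1\Psi/(8L)$. Then $\Lambda$ is large by (1), and it suffices to rule out $N=\lfloor1/(3\delta)\rfloor$. For this $N$, rounding an accurate estimate gives $freq(X)$ exactly. Give every key all items of $X$ but one, as singletons, and give it the last item with probability $1/2$. With probability $1-o(1)$, at least $N/3$ keys do not show the last item in the sample. Given the sample, each of them holds it independently with probability $(1-p)/(2-p)$. Any guess of their number is correct with probability $O(N^{-1/2})$, so no estimator is accurate. □

### 4.2 New Itemset Frequency Estimator

We estimate $\mathbf 1[Z=0]$ for each key by a product of two factors. A polynomial separates $Z=0$ from $1\le Z\le R$. A filter suppresses $Z>R$, where the polynomial is large. The filter may overlook a small fraction $\alpha$ of the items that are present, which keeps its variance low.

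#### 4.2.1 Counting Missing Items Coarsely

We start from a test for a single count, proved in Appendix B.

**Lemma 4.** *For $0<\alpha\le1/2$, put $\lambda=2\ln(3/\alpha)$, $\eta=p^2/\lambda$, and $A=e(1+\lambda)(3/\alpha)^\kappa$. There is a real function $g_\alpha$ with $g_\alpha(0)=1$ such that*

$$|g_\alpha(b)|\le A(1-\eta/p)^b\quad(b\ge0),\qquad |\mathbb E\,g_\alpha(\mathrm{Bin}(t,p))|\le\alpha(1-\eta)^t\quad(t\ge1).$$

The tests of different items are dependent when the items share transactions. We remove this dependence separately within each $S\subseteq X$. Fix an order on $X$, and let $b(j,S)$ count the members $Y$ of $H'$ for which $j$ is the first item of $Y\cap S$. Define

$$G_S=\prod_{j\in S}g_\alpha(b(j,S)),\qquad F(u)=\sum_{S\subseteq X}u^{|S|}G_S.$$

For fixed $S$, the counts $b(j,S)$ are independent binomials whose numbers of trials sum to $t(S)$. Hence

$$|G_S|\le A^{|S|}(1-\eta/p)^{b(S)},\qquad |\mathbb E\,G_S|\le\alpha(1-\eta)^{t(S)}\ \text{ if }t(S)\ge1. \tag{7}$$

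Call two items *adjacent* if some member of $H$ contains both. This graph is used only in the analysis. Its degrees are unbounded, but the damping in (7) compensates for that. The next proof is the usual percolation count of connected sets [9].

**Lemma 5.** *For $0\le y\le\eta/s$, summing over nonempty connected $U\subseteq X$,*

$$\sum_U y^{|U|}(1-\eta)^{t(U)}\le ly,\qquad \sum_{|U|\ge2}y^{|U|}(1-\eta)^{t(U)}\le ly^2s/\eta.$$

*Proof.* Fix an item $j$, and retain every other item independently with probability $\eta/s$. A connected set $U\ni j$ has at most $s\,t(U)$ neighbors outside it. It is therefore the retained component of $j$ with probability at least $(\eta/s)^{|U|-1}(1-\eta)^{t(U)}$. These probabilities sum to at most 1. Bound $y^{|U|}$ by $y(\eta/s)^{|U|-1}$ for the first claim and by $y^2(\eta/s)^{|U|-2}$ for the second, and sum over $j$. □

**Lemma 6.** *For every history and every complex $u$ with $|u|\le\eta/s$,*

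$$|\mathbb E F(u)|\le|1+u|^Z e^{\alpha l|u|}.$$

*If moreover $|1+u|\le1$ and $3A|u|\le\eta/s$, then*

$$\mathbb E|F(u)|^2\le\exp\big(2\alpha l|u|+10A^2|u|^2ls/\eta\big).$$

*Proof.* Adding a missing item to $S$ does not change $G_S$. Thus $F(u)=(1+u)^Z\sum_Su^{|S|}G_S$, where from now on all sets consist of items that are not missing.

We use one observation twice. If $w(U)$ is the product of its values on the connected components of $U$, then

$$\sum_U|w(U)|\le\exp\Big(\sum_{U\text{ connected}}|w(U)|\Big). \tag{8}$$

No member of $H$ meets two components of a set. Hence $w(U)=u^{|U|}\mathbb E G_U$ has this product form. Equations (7) and (8) and Lemma 5 give the first claim.

For the second claim, take

$$w(U)=\sum_{S\cup S'=U}u^{|S|}\bar u^{|S'|}\,\mathbb E[G_SG_{S'}],$$

which has the product form for the same reason. For a single item, $|w(U)|\le2\alpha|u|+A^2|u|^2$. In general, $b(S)+b(S')\ge b(U)$ and $\mathbb E(1-\eta/p)^{b(U)}=(1-\eta)^{t(U)}$. So (7) gives

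$$|w(U)|\le(2A|u|+A^2|u|^2)^{|U|}(1-\eta)^{t(U)}\le(3A|u|)^{|U|}(1-\eta)^{t(U)}.$$

By Lemma 5, the connected sets of size at least two contribute at most $9A^2|u|^2ls/\eta$. Now apply (8). □

#### 4.2.2 The Filter

For an integer $m$ and $\rho>0$, let $\hat h(H')$ be the sum of the coefficients of $x^0,\dots,x^m$ in $F(\rho(x-1))$. Put $h(H)=\mathbb E\,\hat h(H')$. If the tests were unbiased, $h$ would equal $\Pr[\mathrm{Bin}(Z,\rho)\le m]$.

**Lemma 7.** *Let $d,m,R$ be positive integers with $96d\le m\le e^d-1$ and $R\le l$. Put $\rho=8m/R$ and $\alpha=d/(\rho l)$, and suppose that $6A\rho s\le\eta$. Then every history satisfies:*

1. *$|h|\le e^{3d}$;*
2. *$|h-1|\le e^{-35d}$ if $Z\le R/32$;*
3. *$|h|\le e^{-m}$ if $Z>R$;*
4. *$(\mathbb E\,\hat h^2)^{1/2}\le\exp(3d+20A^2\rho^2ls/\eta)$.*

*Proof.* The hypotheses give $\rho\le1$ and $\alpha\le1/2$. Let $f(x)=\mathbb E F(\rho(x-1))$. Then $f(1)=1$, and Lemma 6 gives

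$$|f(x)|\le(1-\rho+\rho|x|)^Ze^{d|x-1|}\qquad(|x|\le2).$$

We apply Cauchy's coefficient estimate on three circles.

On $|x|=1$, it gives $|h|\le(m+1)e^{2d}\le e^{3d}$.

If $Z\le R/32$, then $\rho Z\le m/4$. Summing the coefficients beyond $x^m$ with the estimate from $|x|=2$ gives $|1-h|\le2^{-m}e^{m/4+3d}\le e^{-35d}$.

If $Z>R$, the estimate from $|x|=1/2$ gives $|h|\le2^{m+1}e^{-4m+3d/2}\le e^{-m}$.

Finally, for $|x|=1$ the point $u=\rho(x-1)$ satisfies $|1+u|\le1$ and $|u|\le2\rho$. By Cauchy's formula, Minkowski's inequality, and Lemma 6, each of the $m+1$ coefficients in $\hat h$ has $L^2$ norm at most $\exp(2d+20A^2\rho^2ls/\eta)$. □

#### 4.2.3 The Estimator and Its Error Bound

Set

$$R=\min\big(l,\lceil l\sigma^{2\gamma}L^4\rceil\big),\qquad d=\lceil\sqrt{R\Lambda}\rceil.$$

Then $\Psi\le d=O(\Psi L^2)$, and (1) gives $d\ge\max(\Lambda,l^{1/3})$. By Fact 1, some polynomial $Q_0$ of degree at most $\min(R,O(d))$ approximates $\mathbf 1[z=0]$ within $\delta/32$ on $\{0,\dots,R\}$. Put

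$$Q(z)=\begin{cases}Q_0(z),&R=l,\\ Q_0(z)(1-z/R)^{96d},&R<l,\end{cases}\qquad k_0=\deg Q=O(d),\qquad W=2(2l+1)^{k_0}.$$

**Choice of filter.** If $R=l$, take $\hat h=h=1$. If $R<l$, use the filter of Lemma 7 with $m=\lceil\ln(8W/\delta)\rceil=\Theta(dL)$. Then $96d\le k_0\le m\le e^d-1$.

To check the remaining hypothesis, write $r=R/l$. Since $R<l$, we have $\sigma=s\sqrt{\Lambda/l}$, and

$$\alpha=\Theta(r/L),\quad \eta^{-1}=O(L),\quad A=O(L^{1+\kappa}r^{-\kappa}),\quad \rho s=O(L\sigma r^{-1/2}),\quad \rho l=O(Ld/r).$$

The choice of $R$ gives $\sigma\le(r/L^4)^{3/2+2\kappa}$. Therefore

$$A\rho s/\eta=O(L^{-3-7\kappa}r^{1+\kappa})=o(1),\qquad A^2\rho^2ls/\eta=O(d).$$

So Lemma 7 applies, and $\mathbb E\,\hat h^2=e^{O(d)}$. Also $k_0\le m\le R$, because $\rho\le1$.

**The product.** Write $Q(z)=\sum_{k\le k_0}a_k\binom zk$. Each $a_k$ is a $k$th finite difference of $Q$ at zero. Since $k_0\le R$ and $|Q|\le2$ on $\{0,\dots,R\}$, we get $|a_k|\le2^{k+1}$. Hence $\sum_k|a_k|\binom lk\le W$, and in particular $|Q(Z)|\le W$ for every history.

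We claim that

$$\big|Q(Z)h-\mathbf 1[Z=0]\big|\le\delta/8. \tag{9}$$

This is immediate if $R=l$. If $R<l$, there are three ranges.

- For $Z\le R/32$, it follows from the accuracy of $Q_0$ and from $|h-1|\le e^{-35d}\le\delta/32$.
- For $R/32<Z\le R$, we have $|Q(Z)|\le e^{-3d}\delta/32$ and $|h|\le e^{3d}$.
- For $Z>R$, the product is at most $We^{-m}\le\delta/8$ in absolute value.

**The score of a key.** Let $H_{-S}$ be $H$ with all members that meet $S$ deleted, and define $H'_{-S}$ likewise. With $\alpha'=\delta e^{-3d}/(8W)$, set

$$\Gamma(H')=\sum_{S\subseteq X,\ |S|\le k_0}a_{|S|}\;g_{\alpha'}(b(S))\;\hat h(H'_{-S}).$$

The two random factors in a term depend on disjoint sets of transactions, so they are independent. If $t(S)=0$, the term has mean $a_{|S|}h(H)$, and these means sum to $Q(Z)h(H)$. The means of all other terms sum to at most $W\alpha'e^{3d}=\delta/8$ in absolute value. Also $\sup_b|g_{\alpha'}(b)|=e^{O(dL)}$ by Lemma 4. Together with (9), this gives, for every history,

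$$\big|\mathbb E\,\Gamma(H')-\mathbf 1[Z=0]\big|\le\delta/4,\qquad \mathbb E\,\Gamma(H')^2\le V^2,\qquad \ln V=O(dL)=O(\Psi L^3). \tag{10}$$

**The estimate.** The estimator is

$$\widehat{freq}(X)=\sum_{\text{keys}}\big(\Gamma(H')-\Gamma(\emptyset)\big).$$

Keys absent from the sample contribute zero, so it does not use $N$. By (10), applied also to the empty history, its bias is at most $\delta N/2$ and its variance is at most $NV^2$. By Chebyshev's inequality, it is accurate whenever $N\ge40V^2/\delta^2$. Since $\Lambda\le\Psi$, this completes the proof of Theorem 1. □

#### 4.2.4 Repeated Items and the Longest Feasible Itemset

Call a stream *repetition-free* if the transactions of each key are pairwise disjoint, as in a multi-part upload.

**Theorem 2.** *If Definition 1 is restricted to repetition-free streams, then Theorem 1 holds with $\gamma=1/3$ for every fixed $p\in(0,1)$.*

*Proof.* For the lower bound, use the first construction in Appendix A. It has $\chi^2=O(\alpha^2)$ for every $p$ and uses only the counts 0 and 1. All histories in Section 4.1 are then repetition-free, and the calculation holds with $\kappa=0$.

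For the upper bound, each count $b(j,S)$ now has at most one trial. In $G_S$, replace $g_\alpha$ by the function with $g(0)=1$ and $g(1)=1-1/p$. Then (7) holds for every $\alpha$, with $\eta=p/2$ and $A=2/p$. The parameter calculation therefore holds with $\kappa=0$. The function $g_{\alpha'}$ is unchanged and is still bounded by $e^{O(dL)}$. □

**Corollary 1.** *Fix $p$, $s$, and $\delta\le1/10$. As $N\to\infty$, the largest $l$ for which some estimator is accurate for $N$ keys is $(\ln N)^{2/(1-\gamma)+o(1)}$. On repetition-free streams the exponent is $3+o(1)$. If $s$ is unrestricted, the exponent is $2+o(1)$.*

*Proof.* In the three cases, $\Psi$ has order $l^{(1-\gamma)/2}$, $l^{1/3}$, and $l^{1/2}$. Combine the upper bounds with (6), which excludes every sufficiently large $N$ below the threshold. □

For $p\le1/2$, we have $2/(1-\gamma)=(4-5p)/(2-3p)$, as stated in Section 1.

### 4.3 Application to $\epsilon$-Close Frequent Itemset Mining

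In $\epsilon$-close FIM [6, 18], one must report every itemset of frequency at least $\theta N$ and none of frequency below $(1-\epsilon)\theta N$. Suppose that each key holds at most $\Delta$ distinct items from a known universe $\mathcal I$, where $|\mathcal I|\ge\Delta$, and that $N$ and $\Delta$ are known. Put

$$\Psi_\Delta=\sqrt\Delta\,\min(1,s/\sqrt\Delta)^\gamma.$$

**Corollary 2.** *Fix $p\in(0,1)$, $0<\theta\le1/3$, and $0<\epsilon\le1/4$. There are $c,C>0$, depending only on these, such that the following holds for all large $\Delta$ and all $s$.*

1. *If $N\ge\exp(C\Psi_\Delta\ln^3\Delta)\ln|\mathcal I|$, then $\epsilon$-close FIM can be solved from a $p$-sample with probability at least $9/10$ on every such stream.*
2. *If $C\le N\le\exp(c\Psi_\Delta/\ln\Delta)$, then it cannot.*

*Proof.* (1) Take $\delta=\epsilon\theta/3$. Only itemsets of length at most $\Delta$ can be frequent. Pad each to length $\Delta$ with virtual items that every key holds as singletons, and simulate their sampling.

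Clip the score in (10) to $[-4V^2/\delta,4V^2/\delta]$. This adds at most $\delta/4$ to its bias. By Hoeffding's inequality, the sum of the $N$ clipped scores misses $freq(X)$ by more than $\delta N$ with probability at most $2\exp(-N\delta^4/(128V^4))$. Take a union bound over at most $(|\mathcal I|+1)^\Delta$ itemsets, and report those whose estimate is at least $(1-\epsilon/2)\theta N$.

(2) Take $l=\Delta-1$ and $\delta=1/10$, leaving room for the dummy item. Let $P_\pm$ be given by Lemma 1 and (5), and put $a=P_+(Z=0)$. Draw each history from $P_\pm$ with probability $1.1\theta$. Make it the $l$ singletons with probability $1.1\theta(1-a)$, and empty otherwise.

A key then contains $X$ with probability $1.1\theta$ in one case and at most $0.66\theta$ in the other. For $N\ge C$, Chebyshev's inequality shows that a correct miner would identify the case with probability at least $4/5$, by whether it reports $X$. But the two sampled streams are at total variation distance at most $10N\exp(-\Omega(\Psi_\Delta/\ln\Delta))$, which is below $1/2$ for small $c$. □

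## 5 CONCLUSIONS

At a fixed rate and a fixed additive error, a uniform sample of transactions determines user-level itemset frequencies up to a length that is a power of $\log N$. We found that power exactly. For transactions of bounded size it grows from 2 to 3 with the sampling rate, and sampling more than half of the stream does not increase it further. Beyond this length no estimator works on all streams. A KMV synopsis has no such limit for a given itemset, which gives a quantitative reason to sample keys, as in [18], whenever that is possible.

A factor $O(\ln^4l)$ separates our two bounds on $\ln N^*$. The estimator as written takes time exponential in $l$, and we have not evaluated it experimentally.

## APPENDICES

### A PROOF OF LEMMA 2

*Proof.* For $p\ge1/2$, let $\nu$ be the point mass at 1, and put $\psi(0)=\alpha$ and $\psi(1)=-\alpha$. Then $T\nu(0)=1-p$ and $\chi^2=\alpha^2p/(1-p)$, where the sum is over $b\in\{0,1\}$.

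For $p<1/2$, choose $\lambda\ge1$ with $e^{-\lambda}=18\lambda\alpha$. This is possible because $\alpha\le1/50<1/(18e)$, and it gives $e^{-\lambda}\le18\alpha\ln(1/\alpha)$. On the open unit disc, define

$$E(y)=\exp\Big(-\lambda\frac{1+y}{1-y}\Big),\qquad K(y)=\frac{(1-y)^2E(y)}{18\lambda}=\sum_{t\ge0}\psi(t)y^t.$$

Then $|E|\le1$, $|K|\le\frac29|E|$, and $|K'|\le\frac13|E|$. By Parseval's identity, $\sum_t t^2\psi(t)^2\le1/9$. Cauchy–Schwarz now gives

$$\|\psi\|\le\alpha+\tfrac13\Big(\sum_{t\ge1}t^{-2}\Big)^{1/2}\le\tfrac12.$$

Also $\psi(0)=\alpha$, and letting $y\uparrow1$ shows that $\psi$ has total mass zero.

The generating function of $T\psi$ is $K(1-p+pw)$. For $|w|<1$ and $y=1-p+pw$,

$$\mathrm{Re}\,\frac{1+y}{1-y}=\mathrm{Re}\,\frac2{p(1-w)}-1\ge\frac1p-1=1+\kappa.$$

Hence the derivative of $wK(1-p+pw)$ is bounded by $e^{-\lambda(1+\kappa)}$ on the disc, and Parseval's identity gives

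$$\sum_b(b+1)^2\,T\psi(b)^2\le e^{-2\lambda(1+\kappa)}. \tag{11}$$

For $t\ge1$, put $\nu(t)=|\psi(t)|+\beta/(t(t+1))$, where $\beta\ge1/2$ makes the total mass 1. Then $\nu+x\psi$ is a probability distribution for $0\le x\le1$, and $T\nu(0)\ge\beta(1-p)/2\ge1/8$.

For $b\ge1$, let $\xi$ be the time of the $(b+1)$th success in independent trials of probability $p$. Then $\Pr[\xi=t+1]=p\Pr[\mathrm{Bin}(t,p)=b]$ and $\mathbb E\xi=(b+1)/p$. By Jensen's inequality,

$$T\nu(b)\ge\frac\beta p\,\mathbb E\,\xi^{-2}\ge\frac p{2(b+1)^2}.$$

With (11), this gives $\chi^2=O(e^{-2\lambda(1+\kappa)})$, as required. □

### B PROOF OF LEMMA 4

*Proof.* Let $\mathrm{Lag}_b(x)=\sum_j\binom bj(-x)^j/j!$ be the Laguerre polynomial. We use two classical properties [1, Chapter 22]: $|\mathrm{Lag}_b(x)|\le e^{x/2}$ for $x\ge0$, and $\int_0^\infty e^{-x}\mathrm{Lag}_t(x)\,dx=0$ for $t\ge1$.

Put $p'=(p-\eta)/(1-\eta)$. Since $\eta\le p/2$, we have $1/p'\le1/p+2/\lambda$. Let $\xi$ be a standard exponential variable, and define

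$$g_\alpha(b)=(1-\eta/p)^b\;\mathbb E_\xi\,\mathrm{Lag}_b\big(\min(\xi,\lambda)/p'\big).$$

Then $g_\alpha(0)=1$. The absolute value of the expectation is at most

$$e\cdot\mathbb E\,e^{\min(\xi,\lambda)/(2p)}\le e(1+\lambda)e^{\kappa\lambda/2}=A,$$

which is the first bound.

For the second bound, note that

$$(1-\eta/p)^b\Pr[\mathrm{Bin}(t,p)=b]=(1-\eta)^t\Pr[\mathrm{Bin}(t,p')=b].$$

For $B\sim\mathrm{Bin}(t,p')$, we have $\mathbb E\binom Bj=\binom tj(p')^j$, and hence $\mathbb E\,\mathrm{Lag}_B(x/p')=\mathrm{Lag}_t(x)$. Therefore

$$\mathbb E\,g_\alpha(\mathrm{Bin}(t,p))=(1-\eta)^t\;\mathbb E\,\mathrm{Lag}_t(\min(\xi,\lambda)).$$

For $t\ge1$, subtract $\mathbb E\,\mathrm{Lag}_t(\xi)=0$. The last expectation is then bounded in absolute value by

$$\int_\lambda^\infty e^{-x}\big(e^{\lambda/2}+e^{x/2}\big)\,dx=3e^{-\lambda/2}=\alpha.\qquad\square$$

## REFERENCES

[1] M. Abramowitz and I. A. Stegun. 1964. *Handbook of Mathematical Functions*. National Bureau of Standards.

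[2] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla. 2007. On synopses for distinct-value estimation under multiset operations. In *SIGMOD*.

[3] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

[4] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. 1999. Bounds for small-error and zero-error quantum algorithms. In *FOCS*.

[5] M. Bun, R. Kothari, and J. Thaler. 2018. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *STOC*. arXiv:1710.09079.

[6] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. 2009. Analysis of sampling techniques for association rule mining. In *ICDT*.

[7] A. De, R. O'Donnell, and R. Servedio. 2017. Sharp bounds for population recovery. arXiv:1703.01474.

[8] J. Kahn, N. Linial, and A. Samorodnitsky. 1996. Inclusion-exclusion: Exact and approximate. *Combinatorica* 16, 4.

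[9] H. Kesten. 1982. *Percolation Theory for Mathematicians*. Birkhäuser.

[10] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. 2016. Space lower bounds for itemset frequency sketches. In *PODS*. arXiv:1407.3740.

[11] A. Moitra and M. Saks. 2013. A polynomial time algorithm for lossy population recovery. In *FOCS*. arXiv:1302.1515.

[12] A. Orlitsky, A. T. Suresh, and Y. Wu. 2016. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113, 47.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*. arXiv:1702.05574.

[14] Y. Polyanskiy and Y. Wu. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] A. Raghunathan, G. Valiant, and J. Zou. 2017. Estimating the unseen from multiple populations. In *ICML*. arXiv:1707.03854.

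[16] A. A. Sherstov. 2018. Algorithmic polynomials. In *STOC*. arXiv:1801.04607.

[17] G. Valiant and P. Valiant. 2011. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

[18] G. Wang, G. Cong, Y. Zhang, Z. Hai, and J. Ye. 2021. A synopsis based approach for itemset frequency estimation over massive multi-transaction stream. *ACM Transactions on Knowledge Discovery from Data* 16, 2, Article 29.
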